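# Conjunctions of Unate DNF Formulas: A Threshold at Three and a Tight Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with membership and equivalence queries can fail for lack of information or for lack of time. Let $\mathcal R^k$ be the class of conjunctions of $k$ unate DNF formulas. Feigelson and Hellerstein proved that $\mathcal R^2$ is properly learnable with polynomially many queries, and in polynomial time exactly when P = NP. They asked whether the query bound extends to $k>2$. We show that it does not: properly learning $\mathcal R^3$ takes $2^{\Omega(n)}$ queries. More generally, for $3\le k\le n$ and $K\ge k$, learning polynomial-size DNF formulas of monotone dimension $k$ with hypotheses from $\mathcal R^K$ takes $2^{\Theta(kn/K)}$ queries, up to polynomial factors. We also show that learning $\mathcal R^2$ remains NP-hard when hypotheses may have $n^at^{1-\epsilon}$ conjuncts, where $t$ is the DNF size of the target and $a,\epsilon>0$ are arbitrary constants.

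These results settle every fixed $k\ge2$ and every polynomially bounded $K\ge k$. Polynomially many queries suffice to learn $\mathcal R^k$ in terms of $\mathcal R^K$ if and only if $k=2$ or $K=\Omega(n/\log n)$. Polynomial time suffices if and only if, in addition, P = NP.

## 1 Introduction

### 1.1 Overview

When a class of formulas resists proper learning with membership and equivalence queries, there are two possible explanations. The permitted queries may reveal too little about the target, or the informative queries may be too hard to compute. Hegedűs [7] and Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins [8] showed that the first obstacle is governed by the size of *certificates*, sets of examples which prove that a function has no small formula in the class.

Feigelson and Hellerstein [4] separated the two obstacles for a natural class. Unate DNF formulas are learnable in polynomial time [1]. For the class $\mathcal R^2$ of conjunctions of two such formulas, they proved that polynomially many proper queries suffice, and that polynomial time suffices if and only if P = NP. They extended the NP-hardness to $\mathcal R^k$ for each fixed $k$, and left open whether $\mathcal R^k$ has polynomial-size certificates for $k>2$.

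We answer this question negatively, and determine how far the hypothesis class must be enlarged to restore polynomial-query learnability. Suppose that hypotheses may have $K$ conjuncts. In Section 3 we prove a lower bound of $2^{\Omega(kn/K)}$ queries for $k\ge3$. It holds for randomized learners and for hypotheses of unlimited size. In particular, for $k\ge3$ the hardness theorem of [4] needs no complexity assumption. In Section 4 we prove an upper bound that matches it up to the constant in the exponent.

In Section 5 we strengthen the hardness theorem for $\mathcal R^2$ itself. The result of [4] concerns hypotheses with two conjuncts. Ours allows $n^at^{1-\epsilon}$ conjuncts. Section 6 combines the three results into the classification stated in the abstract. The main theorem of [4] is the case $k=K=2$.

### 1.2 Relation to work on certificates and monotone dimension

The closest informational lower bounds we know concern other classes. Arias, Feigelson, Khardon, and Servedio [2] proved an exponential lower bound on certificate size for renamable Horn formulas. Hellerstein and Raghavan [9] showed that read-thrice DNF is not polynomial-query learnable. For $\mathcal R^k$, the BCH code construction of [4] gives functions of monotone dimension greater than $k$ for which this fact has no certificate of size polynomial in $n$. Those functions have exponential DNF size, and the construction yields no learning lower bound. Our functions have polynomial DNF size.

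Monotone dimension was introduced by Bshouty [3]. His algorithm learns any function in time polynomial in $n$, its DNF size, and its CNF size, using conjunctions of unate DNF formulas as hypotheses. Feigelson and Hellerstein asked whether CNF size can be replaced by monotone dimension in such a bound. We show that this is impossible with hypotheses of that form, however many conjuncts they have, unless P = NP. Our lower bounds make no claim about hypotheses of unrestricted form.

Several of our tools are borrowed. The adversary argument and the version-space strategy come from [7, 8]. So does the idea of implementing such a strategy in the polynomial hierarchy [8]. The count of minimal positive assignments in Lemma 6, and the use of set splitting and antichains in Lemma 7, follow [4]. We also use Gallager's codes [5] and Stockmeyer's approximate counting [10].

## 2 Preliminaries

### 2.1 Basic definitions

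An assignment $q$ is *positive* for $f$ if $f(q)=1$, and *negative* otherwise. The complement of $q$ is $\bar q$. We write $[b,q]$ for the set of assignments that agree with $b$ and $q$ wherever these two agree. We write $p\le_b q$ if $p\in[b,q]$; this is a partial order with least element $b$. Logarithms are to base 2.

A DNF formula is *unate* if no variable occurs in it with both signs. An *orientation* of such a formula is an assignment that falsifies all of its literals. The class $\mathcal R^k$ consists of the conjunctions of at most $k$ unate DNF formulas. The size of a member of $\mathcal R^k$ is its total number of terms. The *DNF size* of $f$ is the least number of terms in a DNF formula for $f$.

### 2.2 Query learning

A membership query returns the value of the target at a chosen assignment. An equivalence query proposes a hypothesis, and receives either "yes" or an assignment on which the hypothesis is wrong.

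An algorithm learns *in terms of* $\mathcal R^K$ if all its hypotheses, including its output, are formulas in $\mathcal R^K$. Here $K$ may depend on the number $n$ of variables. The class $\mathcal R^k$ is *polynomial-query learnable* in terms of $\mathcal R^K$ if the number and size of the queries can be bounded by a polynomial in $n$ and the size of the target. Proper learning is the case $K=k$.

### 2.3 Monotone dimension

We say that $b$ *sees* $q$ if $f$ is 0 throughout $[b,q]$. Otherwise $f$ *blocks $b$ from $q$*. The monotone closure $\mathcal M_b(f)$ is the function whose value at $q$ is 1 exactly when $f$ blocks $b$ from $q$. It has a unate DNF formula with one term for each $\le_b$-minimal positive assignment of $f$. For a nonempty set $B$ of assignments, put
$$f^B=\bigwedge_{b\in B}\mathcal M_b(f).$$
The functions $f^B$ and $f$ differ precisely on the negative assignments of $f$ that no member of $B$ sees. If there are none, $B$ is a *monotone basis* for $f$. The least size of a basis is the *monotone dimension* $Mdim(f)$. A function has a formula in $\mathcal R^k$ if and only if its monotone dimension is at most $k$ [4, Lemma 1].

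The following facts are standard [3, 4].

**Lemma 1**

1. *A term blocks $b$ from $q$ iff each of its literals is satisfied by $b$ or by $q$. A DNF formula blocks $b$ from $q$ iff one of its terms does.*
2. *If $f$ has DNF size $t$ and $|B|\le k$, then $f^B$ has a formula in $\mathcal R^k$ of size at most $kt$, and has DNF size at most $t^k$.*
3. *Let $h\in\mathcal R^K$ have conjuncts with orientations $b_1,b_2,\ldots$. If $p_i\in[b_i,q]$ and $h(p_i)=1$ for every $i$, then $h(q)=1$.*

**Proof:** Part 1 is immediate. It shows that deleting the literals satisfied by $b$ from a DNF formula for $f$ gives a unate formula for $\mathcal M_b(f)$. Conjoining these formulas and multiplying out gives part 2. For part 3, the $i$th conjunct is monotone with respect to $\le_{b_i}$ and holds at $p_i$, so it holds at $q$. ∎

For fixed $k$, it follows that size in $\mathcal R^k$ and DNF size are polynomially related on functions of monotone dimension at most $k$.

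## 3 Conjunctions of three unate DNF formulas are not polynomial-query learnable

We construct a function $g$ with $Mdim(g)>K$, and exponentially many small functions $f_z$ of monotone dimension at most 3. At any given assignment, almost all the $f_z$ agree with $g$.

The construction rests on a simple observation. The term $x_1\cdots x_m$ blocks $z$ from $v$ iff $v\ge\bar z$, and the term $\bar x_1\cdots\bar x_m$ does so iff $v\le\bar z$. Suppose that two members of a proposed basis carry the same word $z$, and that each is exposed to just one of the two terms. Together they miss only the word $\bar z$. We will force any $K$ assignments either to fall into traps of this kind or to be blocked for a local reason.

We need the following result on low-density parity-check codes.

**Lemma 2** ([5, Chapter 2]) *There is a constant $\delta>0$ with the following property. For every sufficiently large multiple $m$ of 6, there is a system of $m/2$ parity checks, each on six of $m$ positions, whose solution set $\Lambda\subseteq\{0,1\}^m$ has at least $2^{m/2}$ elements and minimum distance at least $\delta m$.*

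Fix such a code $\Lambda$ and an integer $K\ge1$.

**Cells.** The variable set $X$ is divided into $3200K$ *cells*. Each cell has $m$ *word positions* and three *label positions* $\lambda_1,\lambda_2,\lambda_3$. The restriction of an assignment to a cell is its *content* there. For $z\in\Lambda$, let $B_z=\{b_1,b_2,b_3\}$, where the contents of $b_1,b_2,b_3$ in every cell are, respectively,
$$(z,100),\qquad(z,010),\qquad(\bar z,001).$$
Note that there is no variable on which all three agree. Call a content *valid* if it is $(z,100)$ or $(z,010)$ for some $z\in\Lambda$.

**Layouts.** Let $d=\lceil\delta^{-1}\ln(2K^2)\rceil$. A *layout* consists of an ordering of the cells and a set $S$ of at most $d$ word positions. The ordering groups the cells as follows.

- The first $200K$ cells form $100K$ pairs, called *checkpoints*.
- The other $3000K$ cells form $600K$ *stations*. A station consists of a first pair, a second pair, and one *free* cell.

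In each pair, the earlier cell is *low* and the later one is *high*. Let $Y$ be the set of all variables in low or high cells. Let $y$ be the assignment to $Y$ that is 0 on low cells and 1 on high cells. For $A\subseteq Y$, let $E_A$ be the term with a literal for every variable of $Y$ that is satisfied by $y$ with the variables of $A$ flipped. We call $A$ the *flip set* of any term built from $E_A$.

A *probe* $\alpha$ is a partial assignment to the $m+3$ positions. Its flip set in a given pair contains position $j$ of the low cell when $\alpha(j)=1$, and position $j$ of the high cell when $\alpha(j)=0$. By Lemma 1:

> $(*)$ Suppose that $q$ agrees with $y$ on $Y$, and that $b$ has the same content in both cells of a pair. If this content extends $\alpha$, and $A$ is the flip set of $\alpha$ in the pair, then $E_A$ blocks $b$ from $q$.

**Terms.** A layout has three kinds of terms.

1. A *comparison term* is $E_A$, where $A$ consists of the two copies of one position in one checkpoint.

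2. A *rejection term* of a station is $E_A$, where $A$ is the flip set, in its first pair, of a probe that does one of the following:
   - (a) sets two label positions to 1;
   - (b) sets $\lambda_1=\lambda_2=0$;
   - (c) sets $\lambda_3=0$, and sets the six positions of a parity check so as to violate it.

   A content extends none of these $16m+4$ probes if and only if it is valid.

3. For each *address* $a\in\{0,1\}^S$, a station has two *trap terms*.
   - The first is $E_A$ conjoined with the literals saying that the word in its free cell is $1^m$. Here $A$ is the flip set, in the first pair, of the probe that sets $S$ to $a$ and $\lambda_2=\lambda_3=0$.
   - The second is $E_A$ conjoined with the literals saying that this word is $0^m$. Here $A$ is the flip set, in the second pair, of the probe that sets $S$ to $a$ and $\lambda_1=\lambda_3=0$.

A DNF formula is *admissible* for the layout if it is formed as follows. It contains all comparison terms. Each station contributes nothing, or one rejection term, or the two trap terms of one address. No address is used at two stations. The flip sets of an admissible formula are nonempty and pairwise disjoint.

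We first show that $B_z$ is almost a basis for every admissible formula.

**Lemma 3** *Let $F$ be admissible, let $z\in\Lambda$, and let $F(q)=0$. If $F$ blocks every member of $B_z$ from $q$, then $q$ has the word $\bar z$ in some cell.*

**Proof:** For $x\in Y$, define the *profile* $P_x=\{i:b_i(x)\ne y(x)\}$. It is a nonempty proper subset of $\{1,2,3\}$. If $x$ represents a requirement of a probe, then $P_x$ lists the $b_i$ whose content meets that requirement. The profiles occurring in a flip set are therefore exactly as follows.

| Term | Profiles |
|---|---|
| comparison | two complementary sets |
| rejection (a) | $\{i\},\{j\}$ with $i\ne j$ |
| rejection (b) | $\{2,3\},\{1,3\}$ |
| rejection (c) | $\{1,2\},\{3\}$ |
| first trap | $\{1,3\},\{1,2\}$, and also $\{3\}$ iff $a\ne z\vert_S$ |
| second trap | $\{2,3\},\{1,2\}$, and also $\{3\}$ iff $a\ne z\vert_S$ |

In row (c), the profile $\{3\}$ occurs because $z$ satisfies the check, and so disagrees with the probe somewhere.

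Call two variables of a flip set *adjacent* if their profiles are incomparable under inclusion. The table shows that every flip set is connected under adjacency. It also shows that the union of the profiles in a flip set has at least two elements, and has three in the case of a trap term.

For $i=1,2,3$, choose a term $T_i$ of $F$ that blocks $b_i$ from $q$, and let $A_i$ be its flip set. Put $\Delta=\{x\in Y:q(x)\ne y(x)\}$. Lemma 1 gives two implications.

- (i) If $x\in\Delta$ and $i\in P_x$, then $x\in A_i$.
- (ii) If $x\in A_i$ and $i\notin P_x$, then $x\in\Delta$.

*Case 1: $\Delta\ne\emptyset$.* By (i), every element of $\Delta$ lies in a flip set of $F$. Let $T$ be a term of $F$ whose flip set $A$ meets $\Delta$.

Suppose that $x\in A\cap\Delta$. By (i) and the disjointness of flip sets, $T_i=T$ for all $i\in P_x$. If $x'\in A$ is adjacent to $x$, choose $i\in P_x\setminus P_{x'}$. Then (ii) gives $x'\in\Delta$. By connectedness, $A\subseteq\Delta$, and $T_i=T$ for every $i\in\bigcup_{x\in A}P_x$.

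Thus at least two of $T_1,T_2,T_3$ equal $T$. This can hold for only one term, so $\Delta$ meets no other flip set. Hence $\Delta=A$, and $q$ satisfies $E_A$. If $T$ is not a trap term, then $q$ satisfies $T$. If $T$ is a trap term, then $T_1=T_2=T_3=T$. Each literal of $T$ is falsified by some $b_i$, and so is satisfied by $q$. In either case $F(q)=1$, a contradiction.

*Case 2: $\Delta=\emptyset$.* By (ii), every profile in $A_i$ contains $i$. By the table, $T_1$ is a first trap term and $T_2$ is a second trap term, both with address $z|_S$. Admissibility puts them in the same station. Let $v$ be the word of $q$ in its free cell. Since $T_1$ blocks $b_1$, we have $v\ge\bar z$. Since $T_2$ blocks $b_2$, we have $v\le\bar z$. Hence $v=\bar z$. ∎

Next we show that no $K$ assignments form a basis for all admissible formulas, even if only a few layouts are allowed.

**Lemma 4** *There is a set $\Pi$ of at most $K|X|+1$ layouts with the following property. For every set $B$ of at most $K$ assignments, some formula that is admissible for a layout in $\Pi$, and uses between 1 and $K$ stations, has a negative assignment that no member of $B$ sees.*

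**Proof:** Fix $B$. Order the cells uniformly at random, and independently form $S$ from $d$ independent uniform word positions. We show that this layout serves for $B$ with probability at least $1/2$.

Say that $b\in B$ is *eliminated* if, at some position of some checkpoint, it has 1 in the low cell and 0 in the high cell. Otherwise $b$ *survives*. An eliminated assignment is blocked by a comparison term from every $q$ that agrees with $y$ on $Y$.

For $J\subseteq B$, call two cells *$J$-equivalent* if every member of $J$ has the same content in the one as in the other. Call $J$ *uniform* if some equivalence class has at least $2800K$ cells.

Fix a set $J$ that is not uniform, and reveal the checkpoints one at a time. Each cell is inequivalent to more than $400K$ cells, and at most $200K$ cells have been used. Given the past, the next checkpoint therefore consists of inequivalent cells with probability at least $1/16$. The two orders of such a pair are equally likely, and at least one of them eliminates a member of $J$. So all of $J$ survives with probability at most $(31/32)^{100K}\le e^{-3K}$. Since $2^Ke^{-3K}<1/4$, the set of survivors is uniform with probability at least $3/4$.

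Suppose it is uniform. At most $400K$ cells lie outside the large class, so at least $200K$ stations lie entirely inside it. Call these stations *clean*. Each survivor has one content throughout the clean stations, which we call its content.

Let $Z\subseteq\Lambda$ be the set of words of the survivors with valid content. Two distinct codewords agree on $S$ with probability at most $(1-\delta)^d\le1/(2K^2)$. Hence, with probability at least $3/4$, the addresses $z|_S$ for $z\in Z$ are distinct.

When both events occur, build $F$ and $q$ as follows. Include all comparison terms in $F$, and let $q$ agree with $y$ on $Y$.

- For each survivor with invalid content, take an unused clean station, and include a rejection term whose probe this content extends.
- For each $z\in Z$, take an unused clean station, and include its two trap terms with address $z|_S$. Give $q$ the word $\bar z$ in its free cell.

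If no station has been used, include any one rejection term. Set the rest of $q$ arbitrarily. The formula $F$ is admissible and uses between 1 and $K$ stations. Since flip sets are nonempty, $F(q)=0$.

By $(*)$, survivors with invalid content are blocked from $q$. A survivor with content $(z,100)$ is blocked by the first trap term for $z$. Indeed, $(*)$ handles the literals on $Y$, and every literal on the free cell is satisfied by $z$ or by $\bar z$. Likewise, the second trap term blocks a survivor with content $(z,010)$. So no member of $B$ sees $q$.

Finally, draw $K|X|+1$ layouts independently. There are $2^{K|X|}$ lists of $K$ assignments, and all the layouts fail for a given list with probability at most $2^{-K|X|-1}$. Some outcome therefore serves for every list. ∎

We now combine the admissible formulas into one small DNF formula.

**Lemma 5** *There are functions $g$ and $f_z$, for $z\in\Lambda$, on $3200K(m+3)+O(K\log(Km))$ variables, all of DNF size $(Km)^{O(1)}$, such that:*

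1. *$Mdim(g)>K$;*
2. *$Mdim(f_z)\le3$ for every $z$;*
3. *at any assignment, $f_z$ differs from $g$ for at most $3200K$ values of $z$.*

*The implied constants are absolute.*

**Proof:** A *module* is a layout in $\Pi$ together with an admissible formula for it that uses exactly one station. The number of modules is
$$\mu\le|\Pi|\cdot600K\cdot(16m+4+2^d)=(Km)^{O(1)}.$$
Two distinct modules *conflict* if they have different layouts, use the same station, or use the same address.

Name the modules by distinct strings of length $2\lceil\log\mu\rceil$, all of the same weight. Add $K$ *registers*, each a block of that many new variables. Let $R_{j,G}$ be the conjunction of the variables of register $j$ at which the name of $G$ has a 1. Define
$$g=\bigvee_{j,\,G}\bigl(R_{j,G}\wedge G\bigr)\ \vee\bigvee_{\substack{j,\,j'\\ G,\,G'\text{ conflicting}}}\bigl(R_{j,G}\wedge R_{j',G'}\bigr),$$
where $j=j'$ is allowed. This function has DNF size $(Km)^{O(1)}$ and is monotone in the register variables.

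An assignment $u$ to the registers *selects* $G$ if it satisfies some $R_{j,G}$. If $u$ selects two conflicting modules, the projection $g(u,\cdot)$ is the constant 1. Otherwise it is the disjunction of the selected modules, which is either 0 or admissible.

Conversely, each formula supplied by Lemma 4 is such a projection. To obtain it, write the names of its modules in the registers, with repetitions if necessary. Since all names have the same weight, no other module is selected.

Consider any $K$ assignments $(u_i,b_i)$. By Lemma 4, some projection $g(u,\cdot)$ has a negative assignment $q$ and positive assignments $p_i\in[b_i,q]$. Then $(u,p_i)\in[(u_i,b_i),(u,q)]$, so none of the $K$ assignments sees $(u,q)$. This proves part 1.

Extend the members of $B_z$ by zeros on the registers, call the resulting set $B'_z$, and let $f_z=g^{B'_z}$. Lemma 1 gives part 2 and the size bound.

Suppose that $f_z(u,q)\ne g(u,q)$. Then $g(u,q)=0$. Moreover, for each $b\in B_z$, there are $u'\le u$ and $p\in[b,q]$ with $g(u',p)=1$. By monotonicity, $g(u,p)=1$. So $g(u,\cdot)$ is not constant, hence admissible, and it blocks all of $B_z$ from $q$. By Lemma 3, $\bar z$ is the word of $q$ in one of the $3200K$ cells. This proves part 3. ∎

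With $K=3$, the function $g$ has polynomial DNF size, yet $2^{\Omega(n)}$ of its values are needed to certify that $Mdim(g)>3$. In contrast, monotone dimension greater than 2 always has a certificate of size polynomial in $n$ and the DNF size [4, Lemma 9].

**Theorem 1** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$. Let $3\le k\le n$ and $k\le K\le ckn/\log n$. Suppose that an algorithm learns, with probability at least $1/2$, every $n$-variable function of monotone dimension at most $k$ and DNF size at most $n^C$. If its equivalence queries all have monotone dimension at most $K$, then it makes at least $2^{ckn/K}$ queries in the worst case.*

**Proof:** Put $\theta=kn/K$, so that $\log n\le c\theta$. Let $r=\lfloor k/3\rfloor\ge k/5$ and $K'=\lfloor K/r\rfloor\le5n/\theta$. Let $m$ be the largest multiple of 6 not exceeding $n/(7000K')$. Then $m\ge\theta/35000-6$, which tends to infinity with $n$.

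Apply Lemma 5 with $K'$ and $m$. The cells occupy at most $n/2$ variables. The registers occupy $O(K'\log n)$ variables, which is at most $n/4$ if $c$ is small enough.

Add $\lceil\log r\rceil+1$ variables, and let $W$ be a set of $r$ assignments to them of even weight. Define $\hat g(w,x)=g(x)$ for $w\in W$, and $\hat g(w,x)=1$ otherwise. Define $\hat f_z$ from $f_z$ in the same way. Pad with irrelevant variables to reach $n$.

If $B$ is a basis for $f_z$, then $W\times B$ is a basis for $\hat f_z$. So $Mdim(\hat f_z)\le3r\le k$. The DNF size of $\hat f_z$ is at most $4r+(K'm)^{O(1)}\le n^C$.

In $\hat g$, an assignment $(w',b)$ can see $(w,q)$ only if $[w',w]\subseteq W$, which forces $w'=w$. A basis for $\hat g$ must therefore contain a separate basis for $g$ for each $w\in W$. Hence $Mdim(\hat g)\ge r(K'+1)>K$.

It follows that every equivalence query differs from $\hat g$. Call the lexicographically first assignment at which they differ its *standard counterexample*. For the target $\hat f_z$, let the teacher return the standard counterexample whenever this is a correct answer.

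Suppose that the algorithm makes at most $Q$ queries, and fix its random choices. Run it for at most $Q$ queries, answering according to $\hat g$ with standard counterexamples. Let $D$ be the set of assignments whose values are revealed. If the run outputs a function other than $\hat g$, add to $D$ one assignment at which the two differ.

If $\hat f_z$ agrees with $\hat g$ on $D$, then the run on $\hat f_z$ is this same run, and it does not output $\hat f_z$. By Lemma 5, this is so for all but $3200K'(Q+1)\le n(Q+1)$ values of $z$. Averaging over $z$ and the random choices gives $n(Q+1)2^{-m/2}\ge1/2$. Therefore
$$Q+1\ \ge\ 2^{\theta/70000-c\theta-4}.$$
If $c\le10^{-6}$ and $n$ is large, then $Q\ge2^{c\theta}$. ∎

## 4 The query lower bound is tight

The lower bound came from a function of large monotone dimension that is well approximated, at every assignment, by a random function of small dimension. The next lemma limits how large this gap can be.

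**Lemma 6** *Let $k,t,L\ge1$ be integers, and put*
$$\eta=\frac{2^{-n/L}}{(n+1)(t+1)}.$$
*Let $f$ be drawn from a distribution on functions of monotone dimension at most $k$ and DNF size at most $t$. Suppose that $\Pr[f(q)\ne g(q)]<\eta$ for every assignment $q$. Then $g$ has a formula in $\mathcal R^{kL}$ of size at most $kLt$.*

**Proof:** We first claim that, for every $b$, the function $g$ has at most $t$ positive assignments that are $\le_b$-minimal. Suppose it has $t+1$. These assignments and their neighbors number at most $(n+1)(t+1)$, so some $f$ in the support agrees with $g$ on all of them.

Two of the $t+1$ assignments satisfy the same term of a smallest DNF formula for $f$. They differ on some variable $x$, which cannot occur in that term. One of them differs from $b$ on $x$. Flipping $x$ in it gives a $\le_b$-smaller neighbor that is positive for $f$, and hence for $g$. This contradicts minimality and proves the claim.

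Now let $g(q)=0$, and let $p_1,\ldots,p_j$, with $j\le t$, be the $\le_q$-minimal positive assignments of $g$. With probability greater than $1-2^{-n/L}$, the function $f$ agrees with $g$ on $q,p_1,\ldots,p_j$. In that event, any basis for $f$ has a member $b$ such that $[b,q]$ contains no $p_i$. The set $[b,q]$ is closed downward under $\le_q$, so it contains no positive assignment of $g$. That is, $b$ sees $q$ in $g$.

Draw $L$ functions independently, choose a smallest basis for each, and let $B$ be the union of these bases. A given negative assignment of $g$ is seen by no member of $B$ with probability less than $2^{-n}$. So some outcome $B$ is a basis for $g$, and $|B|\le kL$. By the claim, each $\mathcal M_b(g)$ has a unate DNF formula with at most $t$ terms. ∎

**Theorem 2** *Let $1\le k\le K$. Every function of monotone dimension at most $k$ and DNF size at most $t$, where $t\ge1$ need not be known, can be learned in terms of $\mathcal R^K$ with*
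$$O\bigl(n^2t^2\,2^{2kn/K}\bigr)$$
*queries, using hypotheses of size at most $2Kt$. If* P = NP, *the running time can be made polynomial in $n$, $t$, $K$, and $2^{kn/K}$.*

**Proof:** Let $L=\lfloor K/k\rfloor\ge K/(2k)$. The algorithm works in phases $\tau=1,2,4,\ldots$. In phase $\tau$, define $\eta$ as in Lemma 6 with $\tau$ in place of $t$. Let $\mathcal V$ be the set of DNF formulas with at most $\tau$ terms that have monotone dimension at most $k$ and agree with all answers so far. Then $|\mathcal V|\le4^{n\tau}$. The phase ends when $\mathcal V$ is empty.

For $v\in\{0,1\}$, let $N_v(q)$ be the number of members of $\mathcal V$ with value $v$ at $q$. Let $\tilde N_v(q)$ be an estimate of $N_v(q)$ within a factor of 2; with unlimited time, use the exact value. Call $q$ *contested* if the smaller of its two estimates is at least $\eta/4$ times the larger.

If some $q$ is contested, ask a membership query at $q$. Each of $N_0(q)$ and $N_1(q)$ is at least $\eta/16$ times the other. So either answer removes at least an $\eta/17$ fraction of $\mathcal V$.

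Otherwise let $g(q)$ be the value with the larger estimate. At every $q$, fewer than $\eta|\mathcal V|$ members of $\mathcal V$ differ from $g$. By Lemma 6, $g$ has a formula in $\mathcal R^K$ of size at most $K\tau$. Ask an equivalence query with this formula, and output it if the answer is "yes". A counterexample leaves less than an $\eta\le1/4$ fraction of $\mathcal V$.

Phase $\tau$ thus takes $O(n\tau/\eta)=O(n^2\tau^22^{n/L})$ queries. In the first phase with $\tau\ge t$, the set $\mathcal V$ never becomes empty, so the algorithm succeeds by then. Summing over the phases gives the stated bounds.

Now suppose that P = NP, so that the polynomial hierarchy collapses to P. A DNF formula has monotone dimension at most $k$ iff there exist $k$ assignments such that every negative assignment is seen by one of them. By Lemma 1 this is a $\Sigma_2^p$ condition, so membership in $\mathcal V$ can be decided in polynomial time.

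Stockmeyer [10] showed that the number of witnesses of a polynomial-time predicate can be approximated within a factor of 2 in deterministic polynomial time with a $\Sigma_2^p$ oracle. Hence the estimates, and with them $g$, are computable in polynomial time. Testing whether $\mathcal V$ is empty, finding a contested assignment, and finding the formula for $g$ are then problems in the polynomial hierarchy. All of them take polynomial time. ∎

## 5 Poly-time learning conjunctions of two unate DNF formulas is hard even with many conjuncts

We reduce from set splitting, which is NP-complete [6]. An instance is a list of $M$ nonempty subsets of $\{1,\ldots,m\}$. A *splitting* is a word in $\{0,1\}^m$ that is constant on none of these sets. A *violation* is a pair $(I,v)$, where $I$ is one of the sets and $v\in\{0,1\}$. A word *has* this violation if it equals $v$ throughout $I$.

Fix a constant $r\ge2$. Let $\ell\ge\max(2M,m)$ be a prime with $\ell=O(M+m)$. Index the violations by the elements of the field $\mathbb F_\ell$, with repetitions as needed. In this section a *cell* is a block of $m$ variables, and there is one cell for each pair $(j,\xi)\in\{1,\ldots,r\}\times\mathbb F_\ell^r$.

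A *plan* is a tuple $\phi=(\phi_1,\ldots,\phi_r)$ of affine maps from $\mathbb F_\ell^r$ to $\mathbb F_\ell$. It assigns the violation with index $\phi_j(\xi)$ to cell $(j,\xi)$. Name the $\ell^{r(r+1)}$ plans by distinct strings of equal weight and length $O(\log\ell)$, and add one register of that length.

Let $q_\phi$ be the assignment that has the name of $\phi$ in the register, and is constantly $1-v$ on each cell to which $\phi$ assigns a violation $(I,v)$. For such a cell $\kappa$, obtain $p_{\phi,\kappa}$ from $q_\phi$ by changing the positions $I$ of $\kappa$ to $v$.

Let $g$ be the function whose positive assignments are exactly the $p_{\phi,\kappa}$. Every $q_\phi$ is negative. The function has $O(\ell^{r+1})$ variables and $r\ell^{r^2+2r}$ positive assignments, which can be listed in polynomial time.

**Lemma 7** *If the instance has a splitting, then $Mdim(g)\le2$.*

**Proof:** Let $b$ have a splitting $z$ in every cell and zeros in the register. Suppose that a negative assignment $q$ is seen by neither $b$ nor $\bar b$. Then $p\le_bq\le_bp'$ for some positive assignments $p,p'$, and these are distinct because $q$ is negative.

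The names in their registers are comparable and have equal weight, so they are equal. Thus $p=p_{\phi,\kappa}$ and $p'=p_{\phi,\kappa'}$ with $\kappa\ne\kappa'$. Let $(I,v)$ be the violation that $\phi$ assigns to $\kappa$. On the positions $I$ of this cell, $p$ equals $v$ and $p'$ equals $1-v$. Since $p\in[b,p']$, the word $z$ equals $v$ throughout $I$. This is a contradiction. ∎

**Lemma 8** *If no cell of $b$ contains a splitting, then $b$ sees $q_\phi$ for at most an $\ell^{-r(r-1)}$ fraction of the plans $\phi$.*

**Proof:** For each cell $(j,\xi)$, let $\nu(j,\xi)$ be the index of a violation that $b$ has there. If $\phi_j(\xi)=\nu(j,\xi)$, then $p_{\phi,(j,\xi)}\in[b,q_\phi]$, so $b$ does not see $q_\phi$.

The values of a random affine map $\phi_j$ are uniform and pairwise independent. The number of $\xi$ with $\phi_j(\xi)=\nu(j,\xi)$ therefore has mean $\ell^{r-1}$ and variance at most $\ell^{r-1}$. By Chebyshev's inequality, it is zero with probability at most $\ell^{-(r-1)}$. The $r$ maps of a random plan are independent, and the lemma follows. ∎

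The case $e=1$ of the next theorem is the promised result for $\mathcal R^2$.

**Theorem 3** *Fix an integer $e\ge1$ and constants $a\ge0$ and $0<\epsilon<1$. Suppose that $\mathcal R^{2^e}$ can be learned in polynomial time so that every hypothesis, including the output, is a conjunction of $O(n^at^{e-\epsilon})$ unate DNF formulas, where $t$ is the DNF size of the target. Then* P = NP.

**Proof:** Choose the constant $r$ so large that
$$a(r+1)+(e-\epsilon)(r^2+2r)<e\,r(r-1).$$
Given an instance of set splitting, construct $g$, and let $G$ be the disjunction of $e$ copies of $g$ on disjoint sets of variables. Then $G$ has $n=O(\ell^{r+1})$ variables and DNF size $t=O(\ell^{r^2+2r})$. By taking $\ell$ above a suitable constant, we may assume that the permitted number of conjuncts is less than $\ell^{er(r-1)}$.

An assignment $(b^1,\ldots,b^e)$ sees $(q^1,\ldots,q^e)$ in $G$ iff each $b^j$ sees $q^j$ in $g$. If a splitting exists, Lemma 7 therefore gives $Mdim(G)\le2^e$.

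Call the polynomially many assignments $(q_{\phi^1},\ldots,q_{\phi^e})$ *test points*. They are negative for $G$. By Lemma 8, an assignment with no splitting in any cell sees at most an $\ell^{-er(r-1)}$ fraction of them.

Simulate the learner on the target $G$, answering membership queries directly. Reject if it exceeds the time bound that applies when $Mdim(G)\le2^e$, or if it produces a hypothesis that is not a conjunction of fewer than $\ell^{er(r-1)}$ unate DNF formulas. For any other hypothesis $h$, read off orientations $b_1,b_2,\ldots$ of its conjuncts. Accept if some cell of some $b_i$ contains a splitting.

If none does, then some test point $q$ is seen by no $b_i$. In polynomial time we can find $q$, together with positive assignments $p_i\in[b_i,q]$ of $G$. By Lemma 1, either $h(q)=1$ or $h(p_i)=0$ for some $i$. This gives a counterexample to $h$. Return it if $h$ is a query, and reject if $h$ is the output.

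The procedure accepts only when it has found a splitting. If a splitting exists, then $G$ is a legal target and all answers are correct. Unless we have already accepted, the learner must then produce, within its bounds, a hypothesis equivalent to $G$. Such a hypothesis has no counterexample, so we accept. Thus set splitting is in P. ∎

**Corollary 1** *Unless* P = NP, *no algorithm whose hypotheses are all conjunctions of unate DNF formulas learns DNF formulas in time polynomial in $n$, the DNF size, and the monotone dimension of the target.*

**Proof:** Suppose that the running time is $O((nt\cdot Mdim(f))^a)$ for an integer $a$. On targets in $\mathcal R^{2^{a+1}}$, the algorithm runs in time $O(n^at^a)$, and this also bounds the number of conjuncts it can write. Apply Theorem 3 with $e=a+1$ and $\epsilon=1/2$. ∎

## 6 Learning conjunctions of $k$ unate DNF formulas for every fixed $k$

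The main theorem now follows from the three preceding sections.

**Theorem 4** *Fix $k\ge2$, and let $K(n)\ge k$ be an integer function bounded by a polynomial.*

1. *$\mathcal R^k$ is polynomial-query learnable in terms of $\mathcal R^{K(n)}$ if and only if $k=2$ or $K(n)=\Omega(n/\log n)$.*
2. *$\mathcal R^k$ is learnable in polynomial time in terms of $\mathcal R^{K(n)}$ if and only if the condition in part 1 holds and* P = NP.

**Proof:** For $k=2$, the positive statements of both parts hold already with two conjuncts, by [4, Theorems 2 and 4].

Let $k\ge3$ and $K(n)=\Omega(n/\log n)$. Choose a rational $\gamma>0$ such that
$$K_0(n)=k\cdot\max\bigl(1,\lfloor\gamma n/\lceil\log n\rceil\rfloor\bigr)\le K(n)\qquad\text{for all }n\ge2.$$
Then $2^{kn/K_0(n)}$ is polynomial in $n$. Theorem 2, applied with $K_0(n)$, gives the positive statements of both parts.

Let $k\ge3$, and suppose that $K(n)$ is not $\Omega(n/\log n)$. Then $K(n)\log n/n$ tends to 0 along an infinite sequence of values of $n$. Along this sequence, Theorem 1 gives a lower bound of $n^{\omega(1)}$ queries for targets of size at most $kn^C$ in $\mathcal R^k$. This excludes polynomial-query learning, and hence polynomial-time learning.

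Finally, a polynomial-time learner for $\mathcal R^k$ in terms of $\mathcal R^{K(n)}$ also learns $\mathcal R^2$ in polynomial time, with $n^{O(1)}$ conjuncts. By Theorem 3 with $e=1$, its existence implies P = NP. ∎
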